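\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Cb}{\overline{C}}

\title{A short proof of the Letac--Massam theorem on Bayes factors for discrete hierarchical loglinear models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two hierarchical loglinear models for a multinomial contingency table can be compared through their Bayes factor. Give each model a Diaconis--Ylvisaker prior with prior sample size $\alpha$. Letac and Massam proved that, as $\alpha\to0$, the Bayes factor is equivalent to $D\alpha^{k_1-k_2}$, where $D>0$ and $k_1,k_2$ are the dimensions of the smallest faces of the two marginal polytopes that contain the data.

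We prove this theorem, in full generality, with one linear change of variable and one application of dominated convergence. The parameter is rescaled only in the directions orthogonal to the face. The likelihood then decays exponentially along the face, and the prior decays exponentially across it, uniformly in $\alpha$. No triangulation or polar duality is needed, and the proof gives the value of $D$.

\medskip
\noindent{\it Keywords:} Bayes factor, conjugate prior, contingency table, face of a polytope, normal cone.
\end{abstract}

\section{Introduction}

Suppose that $N$ individuals are cross-classified in a contingency table, with multinomial counts whose cell probabilities follow a hierarchical loglinear model. Such a model is an exponential family whose mean parameter ranges over the interior $C$ of a polytope $\Cb$. Its conjugate prior, in the sense of Diaconis and Ylvisaker \cite{dy79}, was studied by Massam, Liu and Dobra \cite{mld09}. It has density
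\[
I(m,\alpha)^{-1}e^{\alpha\ip{\theta}{m}}L(\theta)^{-\alpha},
\]
where $L$ is the Laplace transform of the generating measure, $m\in C$, and $\alpha>0$ plays the role of a prior sample size.

A weak prior has a small $\alpha$, so one wants to know what happens to the Bayes factor $B_{1,2}$ between two models as $\alpha\to0$. Steck and Jaakkola \cite{sj02} answered this question for Bayesian networks that differ by one edge. Letac and Massam \cite{lm} answered it for all hierarchical models. Their main result (Theorem 4.1 and Corollary 4.2 there) is that
\begin{equation}\label{main}
B_{1,2}\sim D\alpha^{k_1-k_2},\qquad 0<D<\infty,
\end{equation}
when the data lie in the relative interior of a face of dimension $k_\ell$ of $\Cb_\ell$, $\ell=1,2$. Our purpose is to give a short, self-contained proof of (\ref{main}).

The difficulty lies in the posterior normalizing constant, which diverges when the data are on the boundary of $\Cb$. In \cite{lm} it is treated in two stages.\footnote{The statement numbers that we quote from \cite{lm}, and our description of its proof, refer to the arXiv version of March 2011.} The first finds the rate at which the characteristic function $J_C$ of $C$ blows up near a face, by estimating the volumes of slices of the polar polytope. The second studies the difference between $J_C$ and a multiple of the posterior constant. The parameter space is cut into simplicial cones, the integral over each cone is expressed through independent Beta variables, and the positivity of the limit requires a further discussion.

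We use neither stage. The posterior integrand is the likelihood times the prior, and we estimate the two factors separately. Write $\theta=u+w/\alpha$, with $u$ parallel and $w$ orthogonal to the face containing the data. The likelihood is at most $e^{-Nr\|u\|}$ because the face contains a ball of some radius $r$ around the data. The unnormalized prior is at most $e^{-s\|w\|}$ because $\Cb$ contains a ball of some radius $s$ around $m$. Dominated convergence therefore applies on the whole space at once, and the power of $\alpha$ is the Jacobian of the substitution.

Several ingredients come from earlier work. For the prior constant, the rescaling of all coordinates by $\alpha$ and the linear lower bound on the support function are in \cite{lm} (Theorem 3.2, for whose proof M.~Meyer is thanked, and Lemma 3.1). The two-sided bound in our Theorem \ref{prior} is inequality (2.16) of Arkani-Hamed, He and Lam \cite{ahl}, where it is derived by triangulation. The limit of a likelihood along the normal cone of a face is classical; see Barndorff-Nielsen \cite{bn78}, Geyer \cite{geyer} and Rinaldo et al.\ \cite{rfz}.

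Our integrals are also Euler--Mellin integrals, whose poles have been studied by integration by parts \cite{np,bfp} and by subtraction of counterterms \cite{salv}. Their residues at facets are given in \cite{ahl}. The closest work is that of Arkani-Hamed, Hillman and Mizera \cite{ahm}, equation (5) and Appendix A. They split the variables along and orthogonally to a normal cone, and write the leading divergence as the volume of a truncated cone times an integral attached to the face. Our constant (\ref{limit}) has this form, for which we claim no novelty. Their computation takes one simplicial cone at a time and drops the non-leading terms without estimating them. Our contribution is the uniform bound (\ref{dom}) after partial rescaling, which gives a complete proof and makes any decomposition unnecessary.

The paper is organized as follows. Section 2 fixes the notation. Section 3 gives two elementary inequalities and deduces the behaviour of the prior constant. Section 4.1 proves (\ref{main}). Section 4.2, which is not needed for (\ref{main}), shows that the two auxiliary limit theorems of \cite{lm} follow in the same way.

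\section{Preliminaries}

\subsection{The notation and the hierarchical model}

We use the baseline parametrization of \cite{mld09,lm}. The set of cells is a finite product $I=\prod_{v\in V}I_v$ of finite sets, each with a distinguished level $0$. For $i\in I$ let $S(i)=\{v: i_v\ne0\}$. A hierarchical model is specified by a family $\mathcal D$ of nonempty subsets of $V$ which is closed under taking nonempty subsets. Put
\[
J=\{j\in I: S(j)\in\mathcal D\},\qquad d=|J|,
\]
and write $j\triangleleft i$ when $j\in J$ and $i\in I$ agree on $S(j)$. With $(e_j)_{j\in J}$ the canonical basis of the Euclidean space $\R^J$, set
\[
f_i=\sum_{j\triangleleft i}e_j,\qquad L(\theta)=\sum_{i\in I}e^{\ip{\theta}{f_i}},\qquad\theta\in\R^J.
\]
The model gives probability $e^{\ip{\theta}{f_i}}/L(\theta)$ to the cell $i$. For cell counts $n(i)$ with total $N>0$, we write
\[
t=\sum_{i\in I}n(i)f_i,\qquad y=t/N.
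\]

\subsection{The polytope $\Cb$ and its faces}

Let $\Cb$ be the convex hull of the $f_i$, so that $y\in\Cb$, and let $C$ be its interior. The set $C$ is not empty, because $f_0=0$ and the vectors $f_j$, $j\in J$, ordered by $|S(j)|$, form a triangular matrix with unit diagonal.

A \emph{face} $F$ of $\Cb$ is the set of points at which some linear form $\ip{w_0}{\cdot}$ attains its maximum over $\Cb$. The choice $w_0=0$ gives $F=\Cb$. Each face is the convex hull of the $f_i$ that it contains, and each point of $\Cb$ lies in the relative interior of exactly one face (\cite{ziegler}, Lecture 2). We need nothing else about polytopes.

Every linear subspace of $\R^J$ carries its Euclidean Lebesgue measure. On $\{0\}$ this is the unit mass, so that vertices and $\Cb$ itself need no separate treatment.

\subsection{The conjugate prior and the Bayes factor}

For $x\in\Cb$ define
\[
q_x(\theta)=\frac{e^{\ip{\theta}{x}}}{L(\theta)}=\Big(\sum_{i\in I}e^{\ip{\theta}{f_i-x}}\Big)^{-1}.
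\]
Up to a multinomial coefficient common to all models, the likelihood is $q_y^N$. The prior with hyperparameters $m\in C$ and $\alpha>0$ has density proportional to $q_m^\alpha$. The prior and posterior normalizing constants are thus
\begin{align}
I(m,\alpha)&=\int_{\R^J}q_m(\theta)^\alpha\,d\theta,\nonumber\\
P(\alpha):=I\Big(\frac{\alpha m+t}{\alpha+N},\alpha+N\Big)&=\int_{\R^J}q_y(\theta)^N\,q_m(\theta)^\alpha\,d\theta.\label{post}
\end{align}
When two models are compared, each object carries the index of its model, and the Bayes factor is
\begin{equation}\label{BF}
B_{1,2}=\frac{P_1(\alpha)/I_1(m_1,\alpha)}{P_2(\alpha)/I_2(m_2,\alpha)}.
\end{equation}

\section{The prior normalizing constant for small $\alpha$}

\subsection{The characteristic function and two inequalities}

Let $h_C(\theta)=\max_{x\in\Cb}\ip{\theta}{x}=\max_{i}\ip{\theta}{f_i}$ be the support function of $C$. Replacing the sum in $q_x$ by its largest term gives the continuous function
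\[
g_x(\theta)=e^{\ip{\theta}{x}-h_C(\theta)}.
\]
The characteristic function of $C$ is $J_C(m)=\int_{\R^J}g_m(\theta)\,d\theta$, $m\in C$.

A sum of $|I|$ positive terms lies between its largest term and $|I|$ times that term. Since also $g_x(\theta)^\alpha=g_x(\alpha\theta)$, we have for every $\alpha>0$
\begin{equation}\label{sandwich}
|I|^{-\alpha}g_x(\alpha\theta)\le q_x(\theta)^\alpha\le g_x(\alpha\theta).
\end{equation}
This is our first inequality. The second is the following.

\begin{lemma}\label{ball}
Let $x$ be in the relative interior of a face $F$ of $\Cb$, and let $U$ be the linear span of $F-x$. There exists $r>0$ such that, for all $u\in U$ and $w\in U^\perp$,
\[
q_x(u+w)\le g_x(u+w)\le e^{-r\|u\|}.
\]
\end{lemma}

\begin{proof}
The left inequality is (\ref{sandwich}) with $\alpha=1$. Choose $r>0$ such that $x+z\in F$ whenever $z\in U$ and $\|z\|\le r$. Take $z=ru/\|u\|$, or $z=0$ if $u=0$. Then
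\[
h_C(u+w)\ge\ip{u+w}{x+z}=\ip{u+w}{x}+r\|u\|.\qedhere
\]
\end{proof}

For $x=m\in C$ and $F=\Cb$, the lemma provides $s>0$ such that
\begin{equation}\label{gm}
g_m(\theta)\le e^{-s\|\theta\|}\quad\text{for all }\theta\in\R^J.
\end{equation}
In particular $0<J_C(m)<\infty$.

\subsection{The limit of $\alpha^dI(m,\alpha)$}

\begin{theorem}\label{prior}
For $m\in C$ and $\alpha>0$ we have
\[
|I|^{-\alpha}J_C(m)\le\alpha^dI(m,\alpha)\le J_C(m).
\]
Hence $\alpha^dI(m,\alpha)\to J_C(m)$ as $\alpha\to0$.
\end{theorem}

\begin{proof}
Integrate (\ref{sandwich}) with $x=m$, and use $\int g_m(\alpha\theta)\,d\theta=\alpha^{-d}J_C(m)$.
\end{proof}

\section{The Bayes factor for small $\alpha$}

\subsection{Data on an arbitrary face of $\Cb$}

Let $F$ be the face containing $y=t/N$ in its relative interior, possibly $F=\Cb$, and let $k=\dim F$. Let $U$ be the linear span of $F-y$ and let $W=U^\perp$, so that $\dim W=d-k$. The open normal cone of $F$ is
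\[
K=\{w\in W:\ \ip{w}{f_i-y}<0\ \text{ for all } f_i\notin F\}.
\]
It is open in $W$. It is not empty, since it contains any vector $w_0$ that defines the face $F$.

\begin{theorem}\label{posterior}
For every $m\in C$, the limit $A=\lim_{\alpha\to0}\alpha^{d-k}P(\alpha)$ exists and is finite and positive. Its value is
\begin{equation}\label{limit}
A=\int_U\Big(\sum_{i:\,f_i\in F}e^{\ip{u}{f_i-y}}\Big)^{-N}du\ \times\int_Ke^{\ip{w}{m-y}}\,dw.
\end{equation}
\end{theorem}

Before proving the theorem, we draw the statistical conclusion.

\begin{cor}[Letac and Massam]\label{bayes}
Consider any two hierarchical models, with hyperparameters $m_\ell\in C_\ell$, $\ell=1,2$. Let $k_\ell$ be the dimension of the face of $\Cb_\ell$ whose relative interior contains $t_\ell/N$. Then, as $\alpha\to0$,
\[
B_{1,2}\sim D\alpha^{k_1-k_2},\qquad D=\frac{A_1\,J_{C_2}(m_2)}{A_2\,J_{C_1}(m_1)}\in(0,\infty).
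\]
\end{cor}

Indeed, Theorems \ref{prior} and \ref{posterior} give $P(\alpha)/I(m,\alpha)\sim\alpha^kA/J_C(m)$ for each model, and we substitute this into (\ref{BF}).

\begin{remark}
When $y\in C$ we have $k=d$, $K=W=\{0\}$ and $A=I(y,N)$. The corollary therefore includes the regularization result $B_{1,2}\sim D\alpha^{|J_1|-|J_2|}$ for data interior to both polytopes.
\end{remark}

\begin{proof}[Proof of Theorem \ref{posterior}]
In (\ref{post}) put $\theta=u+w/\alpha$ with $u\in U$ and $w\in W$. The Jacobian is $\alpha^{-(d-k)}$, so
\begin{equation}\label{rescaled}
\alpha^{d-k}P(\alpha)=\int_U\int_W q_y(u+w/\alpha)^N\,q_m(u+w/\alpha)^\alpha\,dw\,du.
\end{equation}
Apply Lemma \ref{ball} to the first factor, and (\ref{sandwich}) and (\ref{gm}) to the second. For every $\alpha>0$ the integrand is at most
\begin{equation}\label{dom}
e^{-Nr\|u\|}\,e^{-s\|\alpha u+w\|}\le e^{-Nr\|u\|-s\|w\|},
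\end{equation}
and the right-hand side is integrable on $U\times W$.

Now fix $(u,w)$ and let $\alpha\to0$. By (\ref{sandwich}) and the continuity of $g_m$, the second factor in (\ref{rescaled}) tends to $g_m(w)$. For $w\in K$ we have $h_C(w)=\ip{w}{y}$, so that $g_m(w)=e^{\ip{w}{m-y}}$. For the first factor, since $w$ is orthogonal to $F-y$,
\begin{equation}\label{terms}
\frac1{q_y(u+w/\alpha)}=\sum_{i:\,f_i\in F}e^{\ip{u}{f_i-y}}+\sum_{i:\,f_i\notin F}e^{\ip{u}{f_i-y}}\,e^{\ip{w}{f_i-y}/\alpha}.
\end{equation}
The last sum tends to $0$ if $w\in K$, and to $+\infty$ if $\ip{w}{f_i-y}>0$ for some $i$. Any remaining $w$ satisfies $\ip{w}{f_i-y}=0$ for some $f_i\notin F$. Each of these finitely many equations fails on the nonempty set $K$, so it defines a proper subspace of $W$, which has measure zero. Almost everywhere, the integrand in (\ref{rescaled}) therefore tends to
\[
\Big(\sum_{i:\,f_i\in F}e^{\ip{u}{f_i-y}}\Big)^{-N}e^{\ip{w}{m-y}}\,\mathbf 1_K(w).
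\]
Dominated convergence gives (\ref{limit}) and shows that $A$ is finite. Finally $A>0$, because this function is positive on the nonempty open set $U\times K$.
\end{proof}

\noindent{\it Example: the simplex.} Take one variable with levels $0,\dots,d$, so that $f_0=0$ and $f_i=e_i$. Suppose that $n(i)>0$ exactly for $i\le k$. Then $U$ is spanned by $e_1,\dots,e_k$, and $K$ is the negative orthant in the other coordinates. Formula (\ref{limit}) reads
\[
A=\frac{\prod_{i\le k}\Gamma(n(i))}{\Gamma(N)}\times\prod_{i>k}\frac1{m_i}.
\]
This agrees with the Dirichlet integral $P(\alpha)=\prod_{i=0}^d\Gamma(\alpha m_i+n(i))/\Gamma(\alpha+N)$, where $m_0=1-m_1-\dots-m_d$, since $\Gamma(z)\sim1/z$ as $z\to0$.

\subsection{The auxiliary limit theorems of Letac and Massam}

On the way to (\ref{main}), two results of independent interest are established in \cite{lm}. We have not used them, but both can be recovered quickly.

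\medskip
\noindent{\it The characteristic function near a face} (\cite{lm}, Theorem 3.3). In the notation of Section 4.1,
\[
\lim_{\lambda\to0}\lambda^{d-k}J_C(\lambda m+(1-\lambda)y)=\int_U\Big(\max_{i:\,f_i\in F}e^{\ip{u}{f_i-y}}\Big)^{-1}du\times\int_Ke^{\ip{w}{m-y}}dw,
\]
and this number is finite and positive. Indeed, the substitution $\theta=u+w/\lambda$ gives
\[
\lambda^{d-k}J_C(\lambda m+(1-\lambda)y)=\int_U\int_Wg_y(u+w/\lambda)^{1-\lambda}\,g_m(\lambda u+w)\,dw\,du.
\]
For $\lambda\le1/2$ the integrand is at most $e^{-r\|u\|/2-s\|w\|}$, by Lemma \ref{ball} and (\ref{gm}). Its limit is read from (\ref{terms}), with the largest term in place of the sum. The special form of the $f_i$ plays no role, so this holds for any polytope with nonempty interior.

\medskip
\noindent{\it The prior constant for a general measure} (\cite{lm}, Theorem 3.2). Let $L$ be the Laplace transform of any finite positive measure $\mu$ on $\R^d$ with compact support, and let $m$ lie in the interior $C$ of the convex hull of that support. Then $\alpha^dI(m,\alpha)\to J_C(m)$ still holds.

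To see this, surround $m$ by a simplex contained in $C$, and write its vertices as convex combinations of support points. We obtain finitely many support points whose convex hull contains a ball of some radius $2s>0$ around $m$. The balls of radius $s$ around these points all have mass at least some $c\in(0,1]$. For each $\theta$, one of these points $x$ satisfies $\ip{\theta}{x-m}\ge2s\|\theta\|$, and integrating over its ball gives $L(\theta)\ge c\,e^{\ip{\theta}{m}+s\|\theta\|}$. For $\alpha\le1$, the integrand of
\[
\alpha^dI(m,\alpha)=\int_{\R^d}e^{\ip{\theta}{m}}L(\theta/\alpha)^{-\alpha}\,d\theta
\]
is thus at most $c^{-1}e^{-s\|\theta\|}$. Moreover $L(\theta/\alpha)^\alpha$ is the $L^{1/\alpha}(\mu)$ norm of $e^{\ip{\theta}{\cdot}}$, which tends to the essential supremum $e^{h_C(\theta)}$. Dominated convergence gives the result.

\section{Conclusion}

The proof shows where the exponent in (\ref{main}) comes from. As $\alpha\to0$, the prior spreads over a length of order $1/\alpha$ in each of the $d$ directions of the parameter space. The likelihood confines the $k$ directions parallel to the face to a length of order $1$, and each of them costs a factor $\alpha$ in the marginal likelihood. It confines the other $d-k$ directions only to the cone $K$, which is invariant under dilation and costs a constant factor. Accordingly, the constant (\ref{limit}) is the product of the integrated likelihood of the model restricted to the face, which does not involve $m$, and a Laplace transform of the normal cone.

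\end{document}
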